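# Independent Learners Are Efficient for Discounted MDPs If and Only If $A\gamma^2\le 1$

Claude

*Autonomous unpublished manuscript*

## Abstract

Kash, Reyzin and Yu showed that placing an independent bandit learner in each state yields $\tilde O(\sqrt T)$ regret in ergodic, fast-mixing discounted MDPs. They asked whether local exploration or exploration incentives can replace these assumptions. We answer both questions. For arbitrary MDPs with $S$ states, $A$ actions and discount factor $\gamma$, we determine the minimax regret of independent learners up to factors polynomial in $S$, $A$, $1/(1-\gamma)$ and $\log T$. The optimal exponent of $T$ is $\max\{1/2,\ 1-\log_A(1/\gamma)\}$, so independent learners are efficient exactly when $A\gamma^2\le1$. We then show that a polylogarithmic (in $T$) number of one-bit signals, triggered by visits and containing no value estimates, restores $\sqrt T$ regret with a polynomial coefficient for every MDP and every discount factor.

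## 1. Introduction

Reinforcement learning (RL) adds state transitions to the multi-armed bandit problem, but a centralized learner pays little for this. In every discounted tabular MDP it can achieve regret $\tilde O(\sqrt T)$, with a coefficient polynomial in the problem parameters (He et al., 2021). It does so by passing information between states, through a transition model or temporal difference backups.

Kash et al. (2024) asked whether this exchange is needed. They placed a bandit learner in each state, let the learners share only the rewards, and obtained $\tilde O(\sqrt T)$ regret when every policy mixes quickly and visits every state often. These assumptions remove the need to explore the state space. They left open whether stronger local exploration, or exploration incentives, could do without them.

This leads to our question: *what regret can independent learners achieve in an arbitrary MDP, and how much must they communicate to match the centralized rate?*

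Let
$$
\alpha:=\min\Big\{\frac12,\ \frac{\ln(1/\gamma)}{\ln A}\Big\},\qquad
\mathcal R:=\min\Big\{T^{1-\alpha},\ \max\{1,A\gamma^2\}^{S/2}\sqrt T\Big\}. \tag{1}
$$
We prove that the minimax regret of independent learners is $\mathcal R$, up to polynomial factors (Theorem 11). There is a threshold at $A\gamma^2=1$. At or below it, regret $\tilde O(S^{3/2}A\sqrt T)$ is achievable with no assumption on the MDP. Above it, independent learners must pay either an exponential in $S$ or a larger power of $T$. For two actions and $\gamma=0.99$, the optimal power is about $0.985$.

The lower bound applies whenever the behavior at a state depends only on the visits to that state and on the rewards. This includes on-policy Monte Carlo control, Monte Carlo UCB, tabular REINFORCE, and the reduction of Kash et al. with any bandit algorithm.

Very little communication removes the barrier. Suppose a state may emit a public bit when it is visited, which mostly serves as a unit exploration bonus. Then polylogarithmically many such signals over the *entire run* suffice for regret $\mathrm{poly}(S,A,\frac1{1-\gamma})\cdot\tilde O(\sqrt T)$ in every MDP (Theorem 13). Temporal difference learning, in comparison, passes a value between states at every step.

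The upper bounds are the main technical work. A learner never sees where its action leads, cannot reset the MDP, and cannot tell a bad action from a good one whose successors are still learning. Its visits may also come in bursts that defeat any single update schedule. We run a version of policy iteration that never lowers any state's value, once on every dyadic time scale. For each state, at least one scale must make progress. Our local learners are designed for this purpose and follow a public random schedule; they are not black boxes.

## 2. Related Work

The closest work is Kash et al. (2024), whose information structure we study. They give a chain MDP that is hard for bandit learners initialized uniformly. Our lower bound covers all independent learners and is matched by an algorithm. Per-state learners also appear in online MDPs (Even-Dar et al., 2009; Neu et al., 2010) and in V-learning (Jin et al., 2021). There, each learner's feedback is computed from a model or from other states' values.

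The threshold $A\gamma^2=1$ and the exponent $\alpha$ were found by Bubeck and Munos (2010) in a different problem, open-loop planning. Their planner has a simulator with resets, competes with fixed action sequences, and is charged only for its final choice. We compete with the optimal closed-loop policy along one trajectory and pay for all exploration. Our hard instance combines their tree instance, which follows Kearns et al. (2002), with a combination lock (Whitehead, 1991). Zhuo et al. (2026) prove exponential dependence on the horizon for a central episodic learner that sees only total rewards.

Our algorithms use action elimination (Even-Dar et al., 2006), rollout-based policy improvement (Kakade and Langford, 2002; Bagnell et al., 2003), and dyadic interval covers (Daniely et al., 2015). Section 6 also uses policy covers (Misra et al., 2020; Agarwal et al., 2020), which those works build centrally and with resets.

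**Additional related works.** Policy optimization attains $\sqrt T$ regret in episodic MDPs without coverage assumptions (Luo et al., 2021; Levy et al., 2026), in models that do not restrict communication between states. For the convergence of Monte Carlo control, see Dong et al. (2022) and Oliviers and Vinnicombe (2026).

## 3. Preliminaries

### 3.1 Discounted Infinite Horizon MDPs

An MDP has a state set $\mathcal S$ of size $S\ge2$, an action set $\mathcal A$ of size $A\ge2$, an unknown kernel $P$, unknown reward distributions on $[0,1]$, and a discount factor $\gamma\in(0,1)$. We write $H:=1/(1-\gamma)$. The interaction is a single trajectory $(s_t,a_t,R_t)_{t\ge1}$ from an arbitrary initial distribution. The number of rounds $T\ge3$ is known. The notation $\tilde O$ hides logarithms of $S,A,H,T$.

The value functions $V^\pi,Q^\pi,V^*,Q^*$ are the usual ones and lie in $[0,H]$. We fix a deterministic optimal policy $\pi^*$, with transition matrix $P^*$, and put $\Delta(s,a):=V^*(s)-Q^*(s,a)$. We use the policy improvement theorem (Sutton and Barto, 2018, §4.2) for deterministic policies:
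$$
Q^\pi(s,\pi'(s))\ge V^\pi(s)\ \ \forall s\quad\Longrightarrow\quad V^{\pi'}(s)\ge Q^\pi(s,\pi'(s))\ \ \forall s. \tag{2}
$$

### 3.2 Regret

We follow Liu and Su (2020) and He et al. (2021).

**Definition 1.** Let $V_t$ be the expectation of $\sum_{i\ge0}\gamma^iR_{t+i}$ given the history up to $s_t$. The expected regret is $\mathrm{Regret}(T):=\mathbb E\sum_{t=1}^T[V^*(s_t)-V_t]$.

Let $\mathfrak G(T):=\mathbb E\sum_{t\le T}\Delta(s_t,a_t)$. By telescoping, $V^*(s_t)-V_t$ is the conditional expectation of $\sum_{i\ge0}\gamma^i\Delta(s_{t+i},a_{t+i})$. Hence
$$
\mathfrak G(T)\le \mathrm{Regret}(T)\le H\,\mathfrak G(T)+H^3. \tag{3}
$$
Kash et al. take $V_t$ to be the value of the policy frozen at time $t$. The left inequality, and therefore our lower bound, also holds under that convention.

### 3.3 Independent Learners

**Definition 2.** A *team of independent learners* has one learner per state. Each learner knows $S,A,\gamma,T$, the current time, and a public random seed independent of the MDP. Its action may depend only on these, its private randomness, the past rewards, and its own past visit times and actions.

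We write $\mathrm{Regret}^*(T)$ for the infimum over teams of the supremum of $\mathrm{Regret}(T)$ over MDPs with parameters $S,A,\gamma$. In a *team with messages*, learners may also broadcast to one another.

## 4. A Decentralized Algorithm

Set
$$
D:=\lceil H\ln T\rceil,\quad L:=4D,\quad \sigma:=1-\tfrac1L,\quad J:=\lfloor\log_2T\rfloor+1,\quad \omega:=3\sqrt{\ln(16S^2ADJ^2T^3)}.
$$
Then $\gamma^D\le1/T$ and $\sigma^{D}\ge1/2$.

The public seed cuts time into *blocks*. A block starts at time 1, and each later step starts a new block independently with probability $1/L$. Positions within a block are numbered $0,1,2,\dots$. We specify the algorithm for $T$ blocks, which cover at least $T$ steps.

For $j=0,\dots,J-1$, the *phases of scale $j$* are the block intervals $\{i2^j+1,\dots,(i+1)2^j\}$. The learner at $s$ stores:

- an active set $\mathcal A(s)$, initially $\mathcal A$;
- an active action $\pi_j(s)$ for each scale $j$;
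- lower bounds $\ell(s,a)$, initially $0$;
- the number $n(s)$ of completed blocks that started at $s$.

### 4.1 Monte Carlo Estimator

One position in each block is designated for a *probe*, which is a fresh uniform draw from the active set. A probe at time $t$ has return
$$
G:=\sum_{i\ge0}(\gamma/\sigma)^iR_{t+i}\,\mathbf 1\{t+i\text{ is in the same block as }t\}
$$
and *score* $G/(2H)$. The score lies in $[0,1]$, since $1-\gamma/\sigma\ge\sigma-\gamma\ge1/(2H)$. The indicator has mean $\sigma^i$. So if the probe is $(s,a)$ and the rest of the block follows $\pi$, then $G$ is an unbiased estimate of $Q^\pi(s,a)$.

### 4.2 Local Updates

Consider a state $s$ and a collection of its probes. Let $N_a$ be the number that used action $a$, and let $X_a$ be their total score. We use three operations.

- **Improve** a stored action $a^\circ$. Let $a^+$ maximize $X_a$ over $\mathcal A(s)$. Replace $a^\circ$ by $a^+$ if $\sqrt{X_{a^+}}>\sqrt{X_{a^\circ}}+2\omega$.
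- **Certify.** For each active $a$, set $\ell(s,a)\leftarrow\max\{\ell(s,a),\,2H\hat q_a\}$, where $\hat q_a:=\big((\sqrt{X_a}-\omega)_+/(\sqrt{N_a}+\omega)\big)^2$.
- **Eliminate.** Remove every $a$ with $\ell(s,a)+\theta(n(s))<\max_{a'\in\mathcal A(s)}\ell(s,a')$. Replace any stored action that was removed by an arbitrary active one.

The tolerance is $\theta(n):=H$ for $n\le0$, and otherwise
$$
\theta(n):=\min\{H,\ 3DH\,\Psi(n/W)\},\qquad
\Psi(x):=\max_{0\le d\le S}\gamma^d\min\big\{1,\sqrt{A^d/x}\big\}, \tag{4}
$$
where $W:=2^{13}\omega^2S^2A^2D^2J^3$.

> **Algorithm 1 (Silent).** Each block receives an independent public label $(d,j)$, uniform on $\{0,\dots,D\}\times\{0,\dots,J-1\}$. At the start of the block, each learner privately draws a uniform active action.
>
> When visited, the learner at $s$ plays as follows.
> 1. Before position $d$, it plays the action it drew for this block.
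> 2. At position $d$, it plays a probe.
> 3. After position $d$, it plays $\pi_j(s)$.
>
> After the block, each learner updates $n(s)$. For every scale $j$ whose phase has just ended, it Improves $\pi_j(s)$ and Certifies, using its probes from the blocks of that phase labeled $j$. Finally, it Eliminates.

All of this uses only the information allowed by Definition 2.

## 5. Regret Analysis

We first bound the regret by the accuracy of the local lower bounds. We then establish that accuracy, dealing in turn with missing data, bursty visits and coverage. Finally, we combine the result with a lower bound.

### 5.1 Local Guarantees

A *statistic* is a sequence $Y_k\in[0,1]$, with $Y_k$ determined by the end of block $k$. For a block interval $I$, its *sum* is $Z=\sum_{k\in I}Y_k$ and its *compensator* is $\bar Z=\sum_{k\in I}\mathbb E_kY_k$. Here $\mathbb E_k$ conditions on the earlier blocks and on the starting state of block $k$.

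Algorithm 1 uses two statistics for each triple $(s,a,j)$. One indicates a probe $(s,a)$ in a block labeled $j$, and the other is this indicator times the score.

**Lemma 3.** Fix at most $4S^2ADJ$ statistics. With probability at least $1-1/T$, we have $|\sqrt Z-\sqrt{\bar Z}|\le\omega$ for each of them and every interval $I\subseteq\{1,\dots,T\}$.

We call this event $\mathcal E$. Lemmas 3 and 4 are proved in Appendix B.

**Lemma 4.** On $\mathcal E$, the following hold.

(a) At all times, $\ell(s,a)\le Q^*(s,a)$.

(b) Suppose $\bar X_a=\Lambda q(a)$ for every active $a$, with $q(a)\in[0,1]$. Then the action $a'$ stored after Improve satisfies $q(a')\ge q(a^\circ)$ and, for every active $a$,
$$q(a')\ge q(a)-8\omega\sqrt{q(a)/\Lambda}.$$

(c) If also $\bar N_a=\Lambda$, then $\hat q_a\ge q(a)-8\omega/\sqrt\Lambda$.

Bounds that divide by $\Lambda$ are read as vacuous when $\Lambda=0$.

### 5.2 Global to Local

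**Definition 5.** A nonincreasing tolerance $\theta\le H$ is *valid* if the following holds on $\mathcal E$ for every $k\le T$. If $\pi^*$ is active at all states during blocks $1,\dots,k$, then just before the Eliminate step that follows block $k$,
$$
\ell(s,\pi^*(s))\ge V^*(s)-\theta(n(s))\qquad\text{for all }s .
$$

**Lemma 6.** If $\theta$ is valid, then
$$
\mathfrak G(T)\le H+4LSH+2LS\sum_{1\le n\le T/S}\theta(n).
$$

*Proof.* Work on $\mathcal E$. By Lemma 4(a), every $\ell(s,a)$ is at most $V^*(s)$. Validity and induction on $k$ then show that $\pi^*(s)$ is never eliminated. Every surviving action satisfies
$$
Q^*(s,a)\ge\ell(s,a)\ge\ell(s,\pi^*(s))-\theta(n(s))\ge V^*(s)-2\theta(n(s)).
$$

Let $c_t$ count the blocks that started at the state $s_t$ before time $t$. At least $c_t-1$ of them are complete. Only active actions are played, so $\Delta(s_t,a_t)\le2\theta(c_t-1)$ on $\mathcal E$. The complement of $\mathcal E$ contributes at most $H$ to $\mathfrak G(T)$.

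The coin that decides whether a block starts at time $t$ is independent of $c_t$. Therefore
$$
\mathbb E\sum_{t\le T}\theta(c_t-1)\le L\,\mathbb E\sum_{t\le T}\theta(c_t-1)\,\mathbf 1\{\text{a block starts at }t\}.
$$
The last sum has at most $T$ terms, and each value of $c_t$ occurs in it at most $S$ times. As $\theta$ is nonincreasing, it is at most $2SH+S\sum_{1\le n\le T/S}\theta(n)$. ∎

### 5.3 Missing Data

A *run* is a maximal interval of blocks during which no active set changes. There are at most $SA$ runs. Throughout Sections 5.3–5.5, we work on $\mathcal E$ and restrict to blocks in which $\pi^*$ is active everywhere.

Let $F$ be a phase contained in a run. The policy $\pi$ of its scale is constant during $F$. Probes are uniform, so at each state $y$ all active actions have the same compensator $\bar N_a=:\Lambda_F(y)$. Moreover, $\bar X_a=\Lambda_F(y)Q^\pi(y,a)/(2H)$. Define
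$$
\delta_F(y):=H\min\big\{1,\ 16\omega/\sqrt{\Lambda_F(y)}\big\}.
$$
The next lemma says that $D+1$ informative phases suffice, however little data the phases between them contain.

**Lemma 7.** Let $F_D,F_{D-1},\dots,F_0$ be distinct phases of one scale, in chronological order, contained in one run. Let $p_0$ be the point mass at $s$. Let $p_1,\dots,p_D$ be nonnegative vectors with $p_{d+1}\le p_dP^*$ and $\|p_dP^*-p_{d+1}\|_1\le\xi$. Then after $F_0$,
$$
V^*(s)-\ell(s,\pi^*(s))\le\sum_{d=0}^D\gamma^d\langle p_d,\delta_{F_d}\rangle+H^2\xi+H/T .
$$

*Proof.* Suppose a phase $F$ in the run changes $\pi$ to $\pi'$. Put $e=V^*-V^\pi$ and $e'=V^*-V^{\pi'}$. Note that $Q^\pi(y,\pi^*(y))=V^*(y)-\gamma(P^*e)(y)$. Lemma 4(b), implication (2) and the bound $e'\le H$ give
$$
e'\le e\qquad\text{and}\qquad e'\le\delta_F+\gamma P^*e .
$$

Let $e_d$ be the error vector just after $F_d$, and let $e_{D+1}\equiv H$. By the first inequality, the error just before $F_d$ is at most $e_{d+1}$. By the second, $e_d\le\delta_{F_d}+\gamma P^*e_{d+1}$ for $1\le d\le D$. Similarly, Lemma 4(c) and $\ell\ge0$ give
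$$
V^*(s)-\ell(s,\pi^*(s))\le\langle p_0,\ \delta_{F_0}+\gamma P^*e_1\rangle .
$$
For $d<D$ we have $\langle p_d,P^*e_{d+1}\rangle\le\langle p_{d+1},e_{d+1}\rangle+H\xi$. Unrolling this recursion and using $\gamma^{D+1}H\le H/T$ proves the claim. ∎

### 5.4 Bursty Visits

A state's visits may all fall into one long phase, or be spread thinly over many short ones. They cannot be badly placed for every scale at once.

**Lemma 8.** Suppose $n\ge2SADJ$ of the first $k$ blocks started at $s$. Then these $k$ blocks contain $D+1$ phases of one scale, all in one run, each containing at least $\nu:=n/(8SADJ^2)$ starts at $s$.

*Proof.* Some run, restricted to the first $k$ blocks, contains at least $n/(SA)$ starts at $s$. Cut it into $2DJ$ intervals, each with at least $\lfloor n/(2SADJ)\rfloor\ge n/(4SADJ)$ such starts.

Each interval is a disjoint union of phases, at most two of each scale. It therefore contains a phase with at least $\nu$ starts at $s$. Among these $2DJ$ disjoint phases, at least $2D\ge D+1$ have the same scale. ∎

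### 5.5 Coverage

**Lemma 9.** The tolerance (4) is valid for Algorithm 1.

*Proof.* Fix $s$ and let $n=n(s)$. If $\theta(n)=H$ there is nothing to prove. Otherwise $n>W$, and we take the phases of Lemma 8. Let $p_d$ be the law of the state after $d$ steps of $\pi^*$ from $s$, so that $\xi=0$.

A path of $d$ steps takes actions in at most $\min(d,S)$ distinct states. With probability at least $A^{-\min(d,S)}$, all of them drew the action of $\pi^*$ for the block. The block has a prescribed label with probability at least $1/(2DJ)$, and reaches position $d$ with probability at least $1/2$. So for each chosen phase $F$, and all $d\le D$ and $y$,
$$
\Lambda_F(y)\ge\frac{\nu\,p_d(y)}{4DJA^{1+\min(d,S)}} .
$$
Since $\sum_y\sqrt{p_d(y)}\le\sqrt S$, we obtain
$$
\gamma^d\langle p_d,\delta_F\rangle\le H\gamma^d\min\Big\{1,\sqrt{WA^{\min(d,S)}/n}\Big\}\le H\,\Psi(n/W).
$$
Also $1/T\le\Psi(n/W)$, because $n\le T$. Lemma 7 now bounds the error by $(D+2)H\Psi(n/W)\le\theta(n)$. ∎

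### 5.6 A Lower Bound

The following lemma allows a few messages, which will be useful in Section 6. Its proof is in Appendix A.

**Lemma 10.** Let $d\ge0$ and $m\ge1$ be integers with $m(d+2)\le S$, and suppose that $m=1$ or $T\ge S$. Consider a team that, on every MDP, sends at most $m/200$ messages in expectation during the first $T$ steps. The messages may have any length. Then on some MDP,
$$
\mathfrak G(T)\ge\frac{\gamma^d\min\{T,\sqrt{A^{d+1}T}\}}{110\,(d+2)} .
$$

### 5.7 Main Theorem

**Theorem 11.** For all $S,A\ge2$, $\gamma\in(0,1)$ and $T\ge3$, with $\mathcal R$ as in (1),
$$
\frac{\mathcal R}{110\,SA}\ \le\ \mathrm{Regret}^*(T)\ \le\ \tilde O\big(H^5S^{3/2}A\big)\cdot\mathcal R .
$$
Algorithm 1 attains the upper bound.

*Proof.*

1. *Closed form.* We claim that $\mathcal R/\sqrt A\le T\Psi(T)\le\mathcal R$. The $d$-th term of $\Psi(T)$ is at most $\gamma^d(A^d/T)^\alpha\le T^{-\alpha}$. It is also at most $(A\gamma^2)^{d/2}T^{-1/2}$. This gives the upper estimate.

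   For the lower estimate, take $d=0$ if $A\gamma^2\le1$. Otherwise take $d=\min\{S,\lfloor\log_AT\rfloor\}$. If $d=S$, the term equals $(A\gamma^2)^{S/2}T^{-1/2}$. If $d<S$, it is at least $T^{-\alpha}/\sqrt A$.

2. *Upper bound.* The function $\sqrt x\,\Psi(x)$ is nondecreasing, so $\Psi(n/W)\le\sqrt{WT/n}\,\Psi(T)$ for $n\le T$. Thus
$$
S\sum_{1\le n\le T/S}\theta(n)\le6DH\sqrt{SW}\cdot T\Psi(T).
$$
Apply Lemma 9, Lemma 6 and (3). The bound follows from $\sqrt{SW}=\tilde O(HS^{3/2}A)$ and $\mathcal R\ge1$.

3. *Lower bound.* Apply Lemma 10 with $m=1$ and each $d\le S-2$. The terms of $T\Psi(T)$ with $d\in\{S-1,S\}$ are at most $\sqrt A\,\gamma^{S-2}\min\{T,\sqrt{A^{S-1}T}\}$. Hence $\mathrm{Regret}^*(T)\ge T\Psi(T)/(110S\sqrt A)$, and step 1 finishes the proof. ∎

**Corollary 12.** Fix $A$ and $\gamma$. Independent learners can guarantee regret $\mathrm{poly}(S,\log T)\cdot T^{c}$ on all MDPs if and only if $c\ge1-\alpha$. In particular, $c=1/2$ is achievable if and only if $A\gamma^2\le1$.

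*Proof.* Sufficiency follows from $\mathcal R\le T^{1-\alpha}$. For necessity, take $S=\lceil\log_AT\rceil+1$, so that $\mathcal R=T^{1-\alpha}$, and let $T\to\infty$. ∎

## 6. Case Study: Exploration Incentives

The only exponential loss above is the factor $A^{\min(d,S)}$ in Lemma 9, which comes from reaching states by random actions. We now let the team learn how to reach each state.

The learner at the current state may emit a public one-bit signal. At position 0 of a block, a signal is a *tick*. At any later position, it is a unit *bonus*. Set
$$
B:=12S^2AD^2,\qquad \Phi:=4SB\ln T,\qquad M:=2^{15}\omega^2S^3AD^4 .
$$
There is now a single sequence of phases and a single policy $\pi$. Each learner $s$ also stores an active action $\rho^z_i(s)$ for every $z\in\mathcal S$ and $1\le i\le D$. This is its choice when the goal is to be at $z$ in $i$ steps.

> **Algorithm 2 (Beacon).** A state ticks when a block starts there and its total number of starts, including this one, lies in $\{\lceil(1+1/B)^i\rceil:i\ge0\}$. The current phase then ends with this block.
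>
> Each block receives a public pair $(x,d)$, uniform on $\mathcal S\times\{0,\dots,D\}$, and an independent public task. With probability $1/2$ the task is "reward". Otherwise it is a uniform pair $(z,i)\in\mathcal S\times\{1,\dots,D\}$.
> 1. At position $u<d$, play $\rho^x_{d-u}$. At position $d$, play a probe.
> 2. For the reward task, continue with $\pi$ and score the probe as in Section 4.1.
> 3. For task $(z,i)$, play $\rho^z_{i-u}$ at position $d+u$ for $1\le u<i$, and $\pi$ afterwards. If position $d+i$ is reached and its state is $z$, then $z$ pays a bonus with probability $\min\{1,M/(1+\kappa(z))\}$. Here $\kappa(z)$ counts the earlier blocks of this phase that started at $z$. The probe's score is 1 if the bonus is paid and 0 otherwise.
>
> When a phase ends, each learner Improves $\pi(s)$ and Certifies using its reward probes from the phase. It also Improves each $\rho^z_i(s)$ using its probes for task $(z,i)$. After every block, following any such updates, it updates $n(s)$ and Eliminates.

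The tolerance is again $H$ for $n\le0$. For $n\ge1$, with $\nu=n/(4\Phi)$, it is
$$
\theta(n):=\min\Big\{H,\ 128H\omega SD^{3/2}\sqrt{A/\nu}+H^2SM/\nu+H/T\Big\}. \tag{5}
$$
The signaling rule looks only at the sender's visit times and at random coins.

**Theorem 13.** On every MDP, Algorithm 2 has
$$
\mathrm{Regret}(T)=\tilde O\big(H^{5.5}S^3A\sqrt T+H^{10}S^8A^2\big).
$$
The expected total number of signals in the first $T$ steps is $\tilde O(H^7S^7A^2)$.

The proof is in Appendix C. Its idea is that a state which is rarely probed during a phase pays bonuses with high enough probability to teach its predecessors how to reach it. So every sufficiently busy phase advances either $\pi$ or one of the reaching policies.

The number of signals must grow almost linearly with $S$.

**Corollary 14.** Fix $A,\gamma$ with $A\gamma^2>1$. Suppose teams with messages guarantee regret $\mathrm{poly}(S,\log T)\sqrt T$ for all $S$ and $T$. Then for some $T$ polynomial in $S$, they send $\Omega(S/\log S)$ messages in expectation on some MDP.

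*Proof.* In Lemma 10, take $d=\lceil C\ln S\rceil$, $T=A^{d+1}$ and $m=\lfloor S/(d+2)\rfloor$. With at most $m/200$ messages, the regret is at least $(A\gamma^2)^{d/2}\sqrt T/(110(d+2))$. For a large enough constant $C$ and all large $S$, this exceeds the guarantee. ∎

## 7. Conclusion

Without ergodicity, independent per-state learners match the centralized dependence on $T$ exactly when $A\gamma^2\le1$. Above this threshold, no local exploration rule avoids the rate in (1), and that rate is attainable. Shared exploration incentives remove the barrier, even when they are paid only polylogarithmically many times.

Some questions remain. We have not determined the optimal polynomial factors in either theorem, and those in Theorem 13 are large. Our algorithms use a public random schedule, and we have not shown that a deterministic clock suffices. It would also be interesting to know whether a standard bandit algorithm, placed unchanged in each state, attains the exponent $1-\alpha$.

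## Appendix A. A Hard Instance (Proof of Lemma 10)

**Construction.** There are $m$ locks. Lock $i$ has levels $0,\dots,d$, its own sink, and an independent uniformly random code $c^i\in\mathcal A^{d+1}$. Any remaining states are unreachable.

At every step, with probability $p:=1/(d+2)$ and regardless of the state and action, the process *resets* to level 0 of a uniformly random lock. The initial state is drawn in the same way. Without a reset, action $c^i_u$ at level $u<d$ leads to level $u+1$, and every other state-action pair of the lock leads to its sink. The reset times are thus independent of the actions and reveal nothing about progress.

All rewards are Bernoulli$(1/2)$, except that action $c_d^i$ at level $d$ pays Bernoulli$(1/2+\epsilon)$, where
$$
\epsilon:=\tfrac18\min\big\{1,\sqrt{A^{d+1}/T}\big\}.
$$
By backward induction, the optimal value of level $u$ exceeds that of the sink by $(\gamma(1-p))^{d-u}\epsilon$. So a wrong action at level 0 has gap $(\gamma(1-p))^d\epsilon\ge\gamma^d\epsilon/e$.

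Let $N_i$ count the visits to level 0 of lock $i$ in the first $T$ steps, and let $K_i$ count those on which the action is correct. Then $N_i$ is a sum of independent Bernoulli variables with mean $\mu=(1+(T-1)p)/m$. The hypotheses give $\mu\ge1$, so $\mathbb EN_i^2\le2\mu^2$.

**A muted lock.** Fix $i$, and discard all messages from the learners of lock $i$, including its sink. Condition on the times and destinations of all resets. This determines $N_i$ and the times spent in lock $i$.

Consider first the *null model*, in which $\epsilon$ is replaced by 0 in lock $i$ only. Rewards in that lock can then be generated from fair coins indexed by time. The reward stream, the behavior of the other locks, and all messages do not depend on $c^i$.

By induction on $u$, the visits and actions of the learner at level $u$ depend on $c^i$ only through $c^i_0,\dots,c^i_{u-1}$. Each entry into the lock therefore gets its first action right with probability $1/A$. It gets all $d+1$ actions right with probability at most $A^{-(d+1)}$.

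Since $\mathrm{kl}(\frac12,\frac12+\epsilon)\le4\epsilon^2$, the chain rule bounds the KL divergence from the null law to the true law of the codes and the interaction by $4\epsilon^2TA^{-(d+1)}\le1/16$. Pinsker's inequality gives
$$
\mathbb E[K_i\mid\text{resets}]\le N_i\big(\tfrac12+\tfrac{\sqrt2}8\big)
$$
for the muted team in the true model.

**Restoring the messages.** The muted and original teams behave identically unless a learner of lock $i$ sends a message. Let $r_i$ be the probability that this happens. Then $\sum_ir_i\le m/200$. By Cauchy–Schwarz, restoring the messages raises $\mathbb EK_i$ by at most $\mu\sqrt{2r_i}$, and $\sum_i\sqrt{2r_i}\le m/10$. Hence
$$
\sum_i\mathbb E[N_i-K_i]\ge m\mu\big(\tfrac12-\tfrac{\sqrt2}8-\tfrac1{10}\big)\ge\frac{pT}5 .
$$
Averaged over the codes, $\mathfrak G(T)\ge pT\gamma^d\epsilon/(5e)$. Some choice of codes attains this average, and $40e<110$. ∎

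## Appendix B. Technical Tools

**Proof of Lemma 3.** Put $\iota=\omega^2/9$. For $Y\in[0,1]$ and $|\eta|\le1$, we have $\mathbb Ee^{\eta Y}\le\exp((\eta+\eta^2)\mathbb EY)$. Fix a statistic, an interval and $\eta\in(0,1]$. Markov's inequality for the resulting supermartingales gives
$$
|Z-\bar Z|\le\eta\bar Z+\iota/\eta
$$
with probability at least $1-2e^{-\iota}$. A union bound over the statistics, at most $T^2$ intervals, and $\eta\in\{1,2^{-1},\dots,2^{-J}\}$ has total failure probability at most $1/T$.

If $\bar Z\le\iota$, take $\eta=1$. Then $|\sqrt Z-\sqrt{\bar Z}|\le\sqrt{|Z-\bar Z|}\le\sqrt{2\iota}\le\omega$.

Otherwise $x:=\sqrt{\iota/\bar Z}$ lies in $[T^{-1/2},1)$, and the grid contains some $\eta\in(x/2,x]$. Then $|Z-\bar Z|\le3\sqrt{\iota\bar Z}$. Dividing by $\sqrt Z+\sqrt{\bar Z}$ gives the claim. ∎

**Proof of Lemma 4.**

(a) A return following the probe $(s,a)$ has conditional mean at most $Q^*(s,a)$, whichever policy is used. So $\bar X_a\le\bar N_aQ^*(s,a)/(2H)$ in every phase. On $\mathcal E$ we have $(\sqrt{X_a}-\omega)_+\le\sqrt{\bar X_a}$ and $\sqrt{N_a}+\omega\ge\sqrt{\bar N_a}$. Hence $2H\hat q_a\le Q^*(s,a)$.

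(b) If the action changes, then
$$
\sqrt{\Lambda q(a^+)}\ge\sqrt{X_{a^+}}-\omega>\sqrt{X_{a^\circ}}+\omega\ge\sqrt{\Lambda q(a^\circ)},
$$
so $q(a^+)>q(a^\circ)$. Whether or not it changes, $\sqrt{X_{a'}}\ge\sqrt{X_a}-2\omega$ for every active $a$. This gives $\sqrt{q(a')}\ge\sqrt{q(a)}-4\omega/\sqrt\Lambda$. Now use $(u-v)_+^2\ge u^2-2uv$ for $u,v\ge0$.

(c) Put $x=\omega/\sqrt\Lambda$. Since $q(a)\le1$,
$$
\sqrt{\hat q_a}\ge\frac{\sqrt{q(a)}-2x}{1+2x}\ge\sqrt{q(a)}-4x .
$$
Conclude as in (b). ∎

## Appendix C. Proof of Theorem 13

Algorithm 2 uses $SA(2+SD)$ statistics, so Lemma 3 applies. The proofs of Lemmas 4, 6 and 7 carry over unchanged, with a single scale.

We first show that the tolerance (5) is valid. Work on $\mathcal E$, within the first $k$ blocks, with $\pi^*$ active everywhere. Fix $s$, and put $n=n(s)$ and $\nu=n/(4\Phi)$. We may assume $\theta(n)<H$, which implies $n\ge B$.

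### C.1 Many heavy phases lie in one run

Each state ticks at most $1+2B\ln T$ times, so there are at most $\Phi$ phases. Call a phase *heavy* if at least $\nu$ of its blocks start at $s$. The other phases account for at most $n/4$ starts at $s$.

By the tick rule, every phase contains at most $n/B+1\le2n/B$ starts at $s$. So at least $3B/8$ phases are heavy. At most one of them is unfinished, and at most $SA-1$ straddle a boundary between runs. Some run therefore contains at least
$$
\frac{3B/8-SA}{SA}\ge SD^2+D+1
$$
complete heavy phases. We fix this run and consider only the phases contained in it.

### C.2 Reaching probabilities never decrease

Let $U_i^z(y)$ be the probability of being at $z$ after playing $\rho_i^z,\dots,\rho_1^z$ from $y$, with $U_0^z(y)=\mathbf 1\{y=z\}$. Put
$$
q_i^z(y,a):=\sum_{y'}P(y'\mid y,a)\,U^z_{i-1}(y').
$$
Let $\lambda_F(y)$ be the compensator of the total number of probes at $y$ during phase $F$.

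For task $(z,i)$ at $y$, the score compensator has the form $\bar X_a=\Lambda_F^{z,i}(y)\,q_i^z(y,a)$, with a factor that does not depend on $a$. Indeed, the probe is uniform, the block survives $i$ more steps with probability $\sigma^i\ge1/2$, and the bonus probability is fixed at the start of the block. If $b_F(z)$ is the smallest bonus probability of $z$ during $F$, then
$$
\Lambda_F^{z,i}(y)\ge\frac{\lambda_F(y)\,b_F(z)}{4SDA},\qquad\Lambda_F(y)\ge\frac{\lambda_F(y)}{2A}. \tag{6}
$$
The second inequality concerns the reward task.

Let primes denote quantities after the phase. Lemma 4(b) and induction on $i$ give
$$
U_i^{z\prime}(y)\ge q_i^z\big(y,\rho_i^{z\prime}(y)\big)\ge U_i^z(y).
$$
Writing $q(y)=q_i^z(y,\pi^*(y))$, the same lemma gives
$$
U_i^{z\prime}(y)\ge q(y)-8\omega\sqrt{q(y)/\Lambda_F^{z,i}(y)}. \tag{7}
$$

Blocks with label $(y,d)$ that start at $s$, and blocks with $d=0$, give two lower bounds for a heavy phase:
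$$
\lambda_F(y)\ge\frac{\nu\,U_d^y(s)}{4SD},\qquad\lambda_F(y)\ge\frac{\#\{\text{starts at }y\text{ in }F\}}{2D}. \tag{8}
$$

### C.3 Few heavy phases lack coverage

Let $p_0$ be the point mass at $s$. Obtain $p_{d+1}$ from $p_dP^*$ by setting all entries below $M/\nu$ to zero. These vectors satisfy the conditions of Lemma 7 with $\xi=SM/\nu$.

For $0\le d\le D$, say that a heavy phase $F$ *covers* $(y,d)$ if
$$
\lambda_F(y)\ge\frac{\nu\,p_d(y)}{8SD}.
$$
By (8), this holds whenever $U_d^y(s)\ge p_d(y)/2$, and in particular when $d=0$.

If a heavy phase fails to cover some pair, *charge* it to an uncovered pair $(z,h)$ with the smallest $h$. We claim that each pair $(z,h)$ is charged at most $h$ times.

Let $F$ be charged to $(z,h)$. Then $p_h(z)>0$, so $\nu p_h(z)\ge M$. By the second bound in (8), fewer than $\nu p_h(z)$ blocks of $F$ start at $z$. Hence $b_F(z)\ge M/(2\nu p_h(z))$. Every pair $(y,d)$ with $d<h$ is covered, so (6) gives
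$$
\Lambda_F^{z,h-d}(y)\ge\frac{M\,p_d(y)}{64S^2D^2A\,p_h(z)} .
$$

Define $u_d:=\langle p_d,U^z_{h-d}\rangle$ for $0\le d\le h$. These quantities never decrease, and $u_h=p_h(z)$. Fix $d<h$, and suppose $u_{d+1}\ge p_h(z)/2$ before $F$. Put $v:=\langle p_d,P^*U^z_{h-d-1}\rangle$, so that $v\ge u_{d+1}$. Averaging (7) against $p_d$ and applying Cauchy–Schwarz yields
$$
u_d'\ge v-64\omega SD\sqrt{\frac{SA\,p_h(z)\,v}{M}}\ \ge\ \Big(1-\frac1{2D}\Big)v\ \ge\ \Big(1-\frac1{2D}\Big)u_{d+1}.
$$
The middle step uses $p_h(z)\le2v$ and the definition of $M$.

By induction, after the $r$-th charge, for $r\le h$,
$$
u_{h-r}\ge\big(1-\tfrac1{2D}\big)^rp_h(z)\ge p_h(z)/2 .
$$
After $h$ charges, $U_h^z(s)=u_0\ge p_h(z)/2$. Every later heavy phase then covers $(z,h)$, which proves the claim.

### C.4 Regret

At most $SD^2$ heavy phases are charged, so at least $D+1$ of them cover every pair. For these phases, (6) gives $\Lambda_F(y)\ge\nu p_d(y)/(16SDA)$, and therefore
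$$
\langle p_d,\delta_F\rangle\le64H\omega S\sqrt{DA/\nu}.
$$
Lemma 7 now shows that (5) is valid. Moreover,
$$
S\sum_{1\le n\le T/S}\theta(n)\le512H\omega SD^{3/2}\sqrt{A\Phi ST}+4H^2S^2M\Phi(1+\ln T)+H .
$$
Since $\Phi=\tilde O(H^2S^3A)$ and $M=\tilde O(H^4S^3A)$, Lemma 6 and (3) give the regret bound.

### C.5 Number of signals

There are at most $\Phi$ ticks. For $t\ge2$, let $\kappa_t$ count the blocks that started at the state $s_t$ before time $t$, within the phase containing time $t-1$. A bonus is never paid at position 0, and the count $\kappa(s_t)$ used for a bonus at time $t$ is at least $\kappa_t-1$. So the conditional probability of a bonus at time $t$ is at most $M/\max\{1,\kappa_t\}$.

As in Lemma 6, $\kappa_t$ is independent of the coin at time $t$. The expected number of bonuses is therefore at most
$$
L\,\mathbb E\sum_{t=2}^T\frac{M}{\max\{1,\kappa_t\}}\,\mathbf 1\{\text{a block starts at }t\}.
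$$
For a fixed state $s_t$ and a fixed phase containing $t-1$, the values of $\kappa_t$ in this sum are distinct. The expression is thus at most $LMS\Phi(2+\ln T)=\tilde O(H^7S^7A^2)$. ∎
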